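# THE LEAST POSITIVE SOLUTION OF A NON-HOMOGENEOUS $\mathcal M$-TENSOR EQUATION IS NP-HARD TO APPROXIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study non-homogeneous multi-linear equations with $\mathcal M$-tensors, a nonsingular leading tensor and a positive right-hand side, given by rational data in binary. For every fixed order $m\ge3$, we prove that deciding whether the positive solution is unique is coNP-hard, and that approximating the least positive solution within any constant factor is NP-hard. Both results hold already for $\mathcal A\mathbf x^2+\mathbf x=\mathbf b$ with a strictly diagonally dominant, not necessarily symmetric, $\mathcal M$-tensor $\mathcal A$. For this equation the least solution is the limit of the Jacobi-like, Gauss-Seidel-like and under-relaxed SOR-like methods started at zero. We also show that these methods can need $2^{2^k}$ steps on equations of size polynomial in $k$, even when the positive solution is unique. The results concern the distance to the solution, not the size of the residual.

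**Key words:** *non-homogeneous multi-linear systems, $\mathcal M$-tensors, least positive solution, uniqueness, splitting methods, NP-hardness*

**Mathematics Subject Classification:** *15A69, 65H10, 68Q17*

## 1 Introduction

Polynomial systems with a monotone sign structure arise from discretized differential equations [6, 8] and from population models with higher-order interactions [4]. For a real tensor $\mathcal A\in\mathbb R^{[m,n]}$ of order $m$ and dimension $n$, write
$$(\mathcal A\mathbf x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n\mathcal A_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
A *$\mathcal Z$-tensor* has nonpositive off-diagonal entries. An *$\mathcal M$-tensor* has the form $s\mathcal I-\mathcal B$ with $\mathcal B\ge0$ and $s\ge\rho(\mathcal B)$, and it is *nonsingular* if $s>\rho(\mathcal B)$.

**Proposition 1.1** ([7])**.** *A $\mathcal Z$-tensor $\mathcal A$ is a nonsingular $\mathcal M$-tensor if and only if $\mathcal A\mathbf v^{m-1}>\mathbf 0$ for some $\mathbf v>\mathbf 0$.*

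In 2016, Ding and Wei [8] proved that $\mathcal A\mathbf x^{m-1}=\mathbf b$ has exactly one positive solution when $\mathcal A$ is a nonsingular $\mathcal M$-tensor and $\mathbf b>\mathbf 0$. Homotopy and splitting methods followed in 2017 [12, 13]. In 2022, Deng, Ding and Guo [6] turned to
$$\mathcal A_m\mathbf x^{m-1}+\cdots+\mathcal A_3\mathbf x^2+\mathcal A_2\mathbf x=\mathbf b,\qquad \mathbf b>\mathbf 0,\tag{1.1}$$
where each $\mathcal A_k$ is an $\mathcal M$-tensor and $\mathcal A_m$ is nonsingular. They proved that a positive solution exists, stated that it is unique, and extended the classical splitting methods. The uniqueness statement is incorrect (Example 2.1). This leaves two basic questions. Can the uniquely solvable equations be recognized efficiently? Can the solution selected by the splitting methods be computed efficiently, by any algorithm?

We show that both answers are negative unless $\mathrm P=\mathrm{NP}$. It is enough to add the identity matrix to a homogeneous equation of order three:
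$$\mathcal A\mathbf x^2+\mathbf x=\mathbf b,\qquad \mathcal A\in\mathbb R^{[3,n]}\text{ a }\mathcal Z\text{-tensor},\quad \mathcal A\mathbf 1^2>\mathbf 0,\quad \mathbf b>\mathbf 0.\tag{1.2}$$
Here $\mathbf 1$ is the all-ones vector, so $\mathcal A$ is a strictly diagonally dominant nonsingular $\mathcal M$-tensor. The main result is Theorem 5.2. It rests on Theorem 5.1, which realizes the zeros of a close approximation to a succinctly given univariate polynomial as the whole positive solution set of an equation (1.2).

The closest earlier results concern general monotone maps. Dang, Qi and Ye [5] showed that uniqueness of a fixed point is coNP-hard. Etessami, Papadimitriou, Rubinstein and Yannakakis [9, Proposition 2.1] showed that the least fixed point is NP-hard. In these results the map is evaluated by an unrestricted program, which can test a Boolean formula directly. In (1.2), monotonicity has to come from the signs of the coefficients. For polynomial maps with nonnegative coefficients, Etessami and Yannakakis [10] proved hardness for the square-root sum problem and for PosSLP, neither of which is known to be NP-hard. Feasibility of linear equations with min and max operators is studied in [3].

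We borrow several ideas. Sweeping through all candidates along one dimension is the idea of [9]. The encoding by Chebyshev polynomials is in the spirit of [15, 16]. Smale [17] used strong coupling to impose a sign structure. Simulating multiplication by a curved function at a small scale appears in [14], and Newton's iteration on power series is classical [2]. The main new difficulty is to keep $\mathbf b$ positive and $\mathcal A$ nonsingular with coefficients of polynomial length.

Throughout, input data are rational and written in binary, and $\mathrm{poly}(L)$ denotes a quantity bounded by a fixed polynomial in $L$. A positive solution is called *stable* if the Jacobian there is a nonsingular M-matrix.

Section 2 discusses the least solution. Section 3 converts circuits of square roots into equations (1.2), and Section 4 builds the two circuits we need. The main theorems are proved in Section 5, and Section 6 concludes.

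## 2 The Least Positive Solution

**Example 2.1.** The system
$$x_1^2-105x_2^2+54x_1=7,\qquad x_2^2-x_1+2x_2=1$$
has the form (1.1). Indeed, its quadratic part is positive at $(11,1)$ and its linear part is positive at $(1,1)$. It has the three positive solutions $(2,1)$, $(7,2)$ and $(14,3)$.

Thus the uniqueness part of [6, Theorem 2.6] fails. Its proof uses $\sum_k\mathcal A_k(\gamma\mathbf x_*)^{k-1}<\mathbf b$ for $\gamma<1$, which is false here for $\mathbf x_*=(2,1)$ and $\gamma=1/2$.

By a *splitting method* we mean the Jacobi-like method, any of the Gauss-Seidel-like methods, or the SOR-like method with $0<\omega\le1$, as defined in [6]. Applied to (1.2), each computes the new coordinates one at a time. The $i$th is the positive root $z$ of
$$\omega^{-1}(\mathcal A_{iii}z^2+z)=zU+W,\tag{2.1}$$
where $\omega=1$ except in the SOR-like method. The right-hand side collects $b_i$, the negated off-diagonal terms of row $i$, and $(\omega^{-1}-1)(\mathcal A_{iii}x_i^2+x_i)$ evaluated at the old iterate. Hence $U$ and $W-b_i$ are polynomials with nonnegative coefficients in the old iterate and in the new coordinates already computed. Let $T$ denote the iteration map.

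The next lemma is the monotone iteration argument of [6].

**Lemma 2.2.** *The map $T$ is order preserving on $\mathbb R^n_+$. Equation (1.2) has a componentwise least positive solution $\mathbf x_{\min}$, and $T^l(\mathbf 0)$ increases to $\mathbf x_{\min}$.*

*Proof.* The positive root of (2.1) is continuous and nondecreasing in $U$ and $W$. So $T$ is continuous and order preserving, and its fixed points are the positive solutions. If $M\ge\max_i b_i$, then $\mathcal A(M\mathbf 1)^2+M\mathbf 1\ge\mathbf b$, and induction on the coordinates gives $T(M\mathbf 1)\le M\mathbf 1$. Therefore $T^l(\mathbf 0)$ increases, is bounded, and stays below every fixed point. □

The same argument, applied to the Jacobi-like method and a large multiple of the vector in Proposition 1.1, gives a least positive solution of (1.1).

## 3 From Square-Root Circuits to $\mathcal M$-Equations

**Definition 3.1.** Let $0<\delta\le1/4$. A *$\delta$-circuit* consists of an input $\xi_0=t$ and gates $\xi_1,\dots,\xi_p$ defined by
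$$\xi_i+\kappa_i\xi_i^2=w_i:=t+\ell_i(\xi_0,\dots,\xi_{i-1}),\qquad \xi_i=\frac{2w_i}{1+\sqrt{1+4\kappa_iw_i}}.\tag{3.1}$$
Here $\kappa_i>0$ is rational, square roots are principal, and $\ell_i$ is a rational linear form with $\|\ell_i\|\le\delta$. A *signal* is a rational affine form $u=u(0)+\sum_{j\ge0}u_j\xi_j$, also regarded as a function of $t$. For signals and linear forms we put $\|u\|=\sum_{j\ge0}|u_j|$.

**Lemma 3.2.** *Let $\kappa=\max\{1,\kappa_1,\dots,\kappa_p\}$. On the disc $|t|<1/(8\kappa)$ and on the sector $|\arg t|<\pi/4$, every gate is holomorphic and satisfies $|\xi_i|\le2|t|$. For real $t\ge0$,*
$$w_i\ge0,\qquad \tfrac12(1+6\kappa t)^{-1/2}\le\xi_i'(t)\le2 .$$

*Proof.* By induction, $|w_i-t|\le|t|/2$. Hence $\operatorname{Re}(1+4\kappa_iw_i)>1/4$ on both sets. The denominator in (3.1) then has modulus at least $3/2$, so $|\xi_i|\le2|t|$. For $t\ge0$, induction also gives $1/2\le w_i'\le3/2$, and $\xi_i'=w_i'(1+4\kappa_iw_i)^{-1/2}$. □

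Signals are closed under rational linear combinations. We use two further rules.

- **Square roots.** Let $c,\mu>0$ be rational, and let $u$ be a signal with $u(0)=0$ and $\|u\|\le\delta\mu$. After adding the gate $\xi+\frac{\mu}{4c^2}\xi^2=t+u/\mu$, we have
$$\sqrt{c^2+\mu t+u}=c+\tfrac{\mu}{2c}\,\xi .\tag{3.2}$$
So this square root is a signal of norm $\mu/(2c)$.
- **Rescaling.** For rational $C>0$, the functions $\xi_i(Ct)/C$ form a $\delta$-circuit with parameters $C\kappa_i$. In it, $u(Ct)$ is a signal of norm $C\|u\|$.

The coefficients of a signal may have either sign. The next lemma shows that mixing the equations restores the signs required in (1.2).

**Lemma 3.3.** *Consider a $\delta$-circuit with $p\ge1$ gates and rational $\delta\le1/(100p)$. Let $Q,f$ be signals with $Q(0)=0$, $\|Q\|\le\delta$, $f(0)<0$ and $\|f\|\le1$. Let $y(t)$ be the larger root of*
$$y+4y^2=t+t^2+3Q(t),\tag{3.3}$$
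*and put $g(t)=(y(t)-t)^2+f(t)$. Given a rational $\eta_0>0$, one can construct in polynomial time an equation (1.2) with $n=p+3$, for which there is a curve $\mathbf x(t)>\mathbf 0$, $t\ge0$, with the following properties.*

(i) *The positive solutions are exactly the points $\mathbf x(t)$ with $t>0$ and $g(t)=0$. Such a solution is stable if $g'(t)>0$.*

(ii) *$x_1(t)=t+\eta$ for some $0<\eta\le\eta_0$. The coordinate $x_n(t)$ is constant and solves row $n$, which involves no other unknown. The other coordinates are increasing.*

(iii) *For some integer $\Gamma$ of polynomial bit length and all $t\in[0,1]$, we have $\|\mathbf x(t)\|_\infty\le\Gamma$ and $x_i'(t)\ge1/\Gamma$ for $i<n$. The residual of (1.2) at $\mathbf x(t)$ has maximum norm at most $\Gamma|g(t)|$.*

*Proof.* **Mixing the rows.** Regard $\mathbf z=(t,y,\xi_1,\dots,\xi_p)$ as independent unknowns, and put
$$R_i=\xi_i+\kappa_i\xi_i^2-t-\ell_i,\qquad \bar R=\frac1p\sum_{i=1}^pR_i,\qquad S=y+4y^2-t-t^2-3Q .$$
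With $g=(y-t)^2+f$, define the rows belonging to $t$, $y$ and $\xi_i$ by
$$F_t=-S-\tfrac14\bar R+\delta g,\qquad F_y=S-\tfrac14\bar R+\delta g,\qquad F_i=R_i-\tfrac12\bar R .$$
Averaging the $F_i$ shows that $F=\mathbf 0$ if and only if $R_1=\dots=R_p=S=g=0$.

Let $\Sigma=\frac1p\sum_j(\xi_j+\kappa_j\xi_j^2)$. Up to linear forms in $t,\xi_1,\dots,\xi_p$ of norm at most $5\delta$, the rows are
$$\begin{aligned}
F_t&:\quad \tfrac54t+t^2-y-4y^2-\tfrac14\Sigma+\delta(y-t)^2+\delta f(0),\\
F_y&:\quad y+4y^2-\tfrac34t-t^2-\tfrac14\Sigma+\delta(y-t)^2+\delta f(0),\\
F_i&:\quad \xi_i+\kappa_i\xi_i^2-\tfrac12t-\tfrac12\Sigma .
\end{aligned}$$
So in each row, every monomial containing another row's unknown has a nonpositive coefficient. Every such unknown that occurs has linear coefficient at most $-1/(5p)$.

Let $P$ be the quadratic part of $F$. Choose a positive rational vector $\mathbf v=(1,\frac12,v_1,\dots,v_p)$ with $\delta/3\le\kappa_jv_j^2\le\delta/2$. Then $P_t(\mathbf v),P_y(\mathbf v)\ge\delta/8$ and $P_i(\mathbf v)\ge\delta/12$.

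**Making the right-hand side positive.** Put
$$\eta=\min\Big\{\eta_0,\ \frac{\delta\min\{1,|f(0)|\}}{100\kappa}\Big\},\qquad \mathbf z=\mathbf x-\eta\,(1,1,2,\dots,2).$$
This substitution preserves $P$ and changes the linear coefficients by at most $8\kappa\eta<1/(5p)$. So the off-diagonal signs are preserved. The new constant terms are at most $\delta f(0)+7\eta<0$ in rows $t$ and $y$. In the other rows they are at most $-(\frac12-10\delta)\eta+4\kappa\eta^2<0$. The system now reads
$$P(\mathbf x)+\Lambda\mathbf x=\mathbf c,\qquad \mathbf c>\mathbf 0,\tag{3.4}$$
where $\Lambda$ is a Z-matrix with diagonal entries at most $2$.

**The solutions.** Let $\mathbf x>\mathbf 0$ solve (3.4). Then $t,y>-\eta$ and $\xi_i>-2\eta$. The smaller root of a gate equation is at most $-1/(2\kappa_i)$, and that of (3.3) is at most $-1/8$. Hence $\xi_i=\xi_i(t)$ for all $i$, and $y=y(t)$. Equation (3.3) can be written as
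$$(y-t)(1+4y+4t)=3(Q-t^2).\tag{3.5}$$
If $-\eta<t\le0$, this gives $|y-t|\le\eta$, and then $g\le\eta^2+f(0)+2\eta<0$. Thus $t>0$ and $g(t)=0$.

Conversely, the curve $\mathbf z(t)=(t,y(t),\xi_1(t),\dots,\xi_p(t))$ starts at $\mathbf 0$ and has a positive derivative for $t\ge0$, by Lemma 3.2. So each positive zero of $g$ gives a positive solution.

Along the curve, $F=\delta g(t)(1,1,0,\dots,0)^\top$. The Jacobian $J$ is an irreducible Z-matrix, because every other row involves $t$ and row $t$ involves every unknown. If $g'(t)>0$, then $J\mathbf z'(t)$ is nonnegative and nonzero. Hence $J$ is a nonsingular M-matrix [1, Chapter 6].

**The form (1.2).** Add an unknown $\zeta$ and replace (3.4) by
$$P(\mathbf x)+\zeta(\Lambda-2I)\mathbf x+2\mathbf x=\mathbf c,\qquad \zeta^2+\zeta=2 .$$
Positive solutions have $\zeta=1$. The quadratic part comes from a $\mathcal Z$-tensor, and it is positive at $(\mathbf v,v_*)$ for a small rational $v_*>0$ of polynomial length. Scale the unknowns so that this vector becomes $\mathbf 1$, and scale the rows so that the linear part becomes the identity. The result has the form (1.2).

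The new Jacobian is a block triangular Z-matrix, so stability is preserved. Property (ii) holds by construction. Property (iii) follows from Lemma 3.2, equation (3.3) and the formula for $F$ along the curve. □

## 4 Two Circuit Constructions

To use Lemma 3.3 we need two things. The signal $f$ must carry a long computation, which makes it doubly exponentially small on the interval of interest. The term $(y-t)^2$, which makes $\mathcal A$ nonsingular, must be smaller still. By (3.5), this requires a signal that is extremely close to $t^2$. We construct that signal first.

**Lemma 4.1.** *Let $\delta=2^{-L}$ with $L\ge2$, and let $k\ge1$. In time polynomial in $k$ and $L$, one can construct a $\delta$-circuit with $O(k^2)$ gates, a signal $Q$ with $\|Q\|\le\delta$, and a rational $\rho$ with $2^{-O(kL)}\le\rho\le2^{-9}$, such that $Q$ is holomorphic for $|t|<\rho$ and*
$$|Q(t)-t^2|\le(|t|/\rho)^{2^k}\qquad(|t|<\rho).$$

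*Proof.* We run Newton's iteration on a family of functions that is large enough to supply its own inverse Jacobian.

Put $\epsilon=\delta/16$ and $h_\lambda=t^2/(1-\lambda t)$, so that $h_\lambda=t^2+\lambda th_\lambda$. Let $\Pi\subset[0,1]$ be a finite set of rationals containing $0$ and $1$. A *family of order $D\ge2$ on $\Pi$* consists of signals $Q$ and $G_\lambda,H_\lambda$ $(\lambda\in\Pi)$ with
$$Q=t^2+O(t^D),\qquad G_\lambda=th_\lambda+O(t^D),\qquad H_\lambda=h_\lambda^2+O(t^D)$$
as power series at $0$.

*Claim.* From a family of order $D$ with norms at most $\epsilon$, we obtain a family of order $2D$ with norms at most $\epsilon^{-c}$ by adding $O(|\Pi|)$ gates. Here $c$ is an absolute positive integer.

Write $\equiv$ for equality modulo $t^{2D}$, and put $a_\pm=1+t\pm h_\lambda$. Then
$$X_\pm:=1+2t+Q\pm2\big(Q+(1+\lambda)G_\lambda\big)+H_\lambda=a_\pm^2+O(t^D).$$
Similarly, the square of $a=(1-\lambda t)(1+2t)$ is a quartic polynomial. We approximate it by replacing $t^2,t^3,t^4$ with $Q,G_0,H_0$. So for each of these functions $a$ we have a signal
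$$X=1+\mu t+u=a^2+O(t^D),\qquad 2\le\mu\le4,\quad u(0)=0,\quad\|u\|\le16\epsilon .$$

Let $r=O(t^D)$ be any signal. Let $\gamma$ be the largest power of two with $\gamma\max\{1,\|r\|\}\le\epsilon$. By (3.2), two gates produce the signal
$$\frac2\gamma\Big(\sqrt{X+\gamma r}-\sqrt X\Big)=\frac{2r}{\sqrt{X+\gamma r}+\sqrt X}\equiv\frac ra .\tag{4.1}$$
It is again $O(t^D)$, and its norm is at most $16\epsilon^{-1}\max\{1,\|r\|\}$.

For $\lambda=1$ we have $a_+=1/(1-t)$. So (4.1) yields $(1-t)r$, and hence $tr$, modulo $t^{2D}$. Dividing by $(1-\lambda t)(1+2t)$ and then multiplying by $1+2t$ yields $r/(1-\lambda t)$. Thus, modulo $t^{2D}$, we can multiply any signal that is $O(t^D)$ by $t$ or by $1/(1-\lambda t)$, using a bounded number of gates.

Now fix $\lambda$ and consider the errors
$$e_Q=Q-t^2,\qquad e_G=G_\lambda-th_\lambda,\qquad e_H=H_\lambda-h_\lambda^2,\qquad e_h=e_Q+\lambda e_G.$$
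The residuals
$$r_0=\sqrt{1+2t+Q}-1-t,\qquad r_\pm=\sqrt{X_\pm}-1-t\mp(Q+\lambda G_\lambda)$$
are signals of norm at most $3$, and they are $O(t^D)$. Since $X_\pm=a_\pm^2+e_Q+e_H\pm2(e_h+e_G)$, expanding the square roots gives
$$2(1+t)r_0\equiv e_Q,\qquad 2a_\pm r_\pm\equiv e_Q+e_H-2h_\lambda e_h\pm2(e_G-te_h).$$
Solving for the errors, we get
$$\begin{aligned}
e_Q&\equiv2(1+t)r_0,\\
e_G&\equiv\big(te_Q+\tfrac12(a_+r_+-a_-r_-)\big)/(1-\lambda t),\\
e_H&\equiv a_+r_++a_-r_--e_Q+2h_\lambda(e_Q+\lambda e_G).
\end{aligned}$$
Every multiplier here is a fixed polynomial in $\lambda$, $t$ and $1/(1-\lambda t)$. A bounded number of uses of (4.1) therefore gives signals congruent to the three errors. Subtracting them from $Q,G_\lambda,H_\lambda$ proves the claim.

Put $C=\epsilon^{-c-1}$ and $\Pi_j=\{0,1,C^{-1},\dots,C^{-j}\}$. After applying the claim on $\Pi_j$, replace the new signals by
$$C^{-2}Q(Ct),\qquad C^{-3}G_\lambda(Ct),\qquad C^{-4}H_\lambda(Ct).$$
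By the rescaling rule, their norms are at most $\epsilon$. They approximate $t^2$, $th_{C\lambda}$ and $h_{C\lambda}^2$ to order $2D$. Since $C\Pi_j\supset\Pi_{j-1}$, they contain a family on $\Pi_{j-1}$.

Start with the zero signals, which form a family of order $2$ on $\Pi_k$, and perform $k$ rounds. We obtain $Q=t^2+O(t^{2^k})$ with $O(k^2)$ gates. All signal coefficients are dyadic, and their lengths grow by $O(kL)$ bits per round.

Each gate is created with $\kappa_i\le1$, so at the end $\kappa\le C^k$. By Lemma 3.2, $Q-t^2$ is holomorphic and bounded by $1$ for $|t|<\rho:=C^{-k}/8$. The Schwarz lemma gives the stated estimate. □

Next we describe the computations to be simulated.

**Definition 4.2.** A *program of size $L$* is a sequence of polynomials
$$q_0=1,\qquad q_1=1-s,\qquad q_l=\sum_{i,j<l}c_{lij}\,q_iq_j\quad(2\le l\le L),$$
where the $c_{lij}$ are rationals of bit length at most $L$, and for each $l$,
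$$\sum_{i,j}c_{lij}=1,\qquad\sum_{i,j}|c_{lij}|\le2^L,\qquad |q_l|\le2^L\text{ on }[0,1].$$
Its *output* is $q=q_L$.

Every $q_l$ equals $1$ at $s=0$, and the degree of $q$ can be exponential in $L$. A program can be padded by steps $q_l=q_{l-1}q_0$. From now on we therefore assume that $L$ exceeds a sufficiently large absolute constant. Put
$$\varrho=2^{-4L^2},\qquad \Omega=\{s\ne0:\ |\arg s|<\pi/4,\ \operatorname{dist}(s,[0,1])<\varrho\}.$$
One step of a program magnifies a change of size at most $1$ by at most $2^{2L+2}$. Hence $|q_l|\le2^L+1$ on $\Omega$. Also $|s|^{2^L}\le2$ on $\Omega$.

**Lemma 4.3.** *Given a program of size $L$, one can construct in polynomial time a $2^{-L}$-circuit with input $s$ and $O(L^3)$ gates, and signals $f_0,V$, such that:*

(i) *$f_0(0)=-1$, $V(s)>0$ for $s\ge0$, and $f_0(s)>0$ for $s>1$;*

(ii) *$|V|\ge2^{-2^L\mathrm{poly}(L)}$ on $\Omega$, and $V(s)\le2^{-2^{L-1}}$ for $2^{-L}\le s\le1$;*

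(iii) *$|f_0/V-\Phi|\le2^{-L^3}$ on $\Omega$, where $\Phi=(1-q)^2+s^{2^L}-1$.*

*Proof.* Put $\nu=2^{L^3}$ and $\sigma=4\nu(\nu^2-1)/(\nu^2+1)^2\le4/\nu$. The numbers
$$1\pm\sigma=\Big(\frac{\nu^2-1\pm2\nu}{\nu^2+1}\Big)^2$$
are rational squares. For $w=1+\mu s$, define
$$\operatorname{sq}(u)=\frac{2\sqrt w-\sqrt{w+\sigma u}-\sqrt{w-\sigma u}}{2-\sqrt{1+\sigma}-\sqrt{1-\sigma}} .$$
Suppose that $u$ is a signal with $u(0)\in\{0,1\}$ and $\|u\|\le2^{-L}\mu$. By (3.2), $\operatorname{sq}(u)$ is a signal of norm at most $\nu^2\mu$, and its value at $0$ is $u(0)$. For real $s\ge0$ the radicands are positive by Lemma 3.2. At such a point, $\operatorname{sq}(u)$ is a strictly increasing function of $|u|$ that vanishes for $u=0$.

For signals $u,v$ with $u(0)=v(0)=1$, put
$$u*v=\operatorname{sq}\Big(\frac{u+v}2\Big)-\operatorname{sq}\Big(\frac{u-v}2\Big).$$

**The circuit.** Layer $j$ consists of signals $u_{j,0},\dots,u_{j,j}$, equal to $1$ at $0$, and a signal $A_j$, equal to $0$ at $0$. Write $V_j=u_{j,0}$. Start with $V_1=1$, $u_{1,1}=1-s$ and $A_1=s$. Using one value $\mu=\mu_j$ for all operations on layer $j$, set
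$$u_{j+1,l}=u_{j,l}*V_j\ \ (l\le j),\qquad u_{j+1,j+1}=\sum_{i,l\le j}c_{j+1,i,l}\,u_{j,i}*u_{j,l},\qquad A_{j+1}=\operatorname{sq}(A_j).$$
In particular $V_{j+1}=\operatorname{sq}(V_j)$. Finally, with $\mu=\mu_L$, put
$$V=\operatorname{sq}(V_L),\qquad f_0=\operatorname{sq}(V_L-u_{L,L})+\operatorname{sq}(A_L)-V .$$
All norm conditions hold for $\mu_1=2^{L+1}$ and $\mu_{j+1}=2^{2L+2}\nu^2\mu_j$. These numbers have polynomial length.

**Signs.** Clearly $f_0(0)=-1$, and $V_j>0$ for $s\ge0$. For $s>1$ we have $A_1>V_1$. By monotonicity of $\operatorname{sq}$, we get $A_j>V_j$ for all $j$ and $\operatorname{sq}(A_L)>V$. This proves (i).

**Estimates.** Write $2-\sqrt{1+z}-\sqrt{1-z}=\frac14z^2(1+\chi(z))$. The binomial series shows that $\chi$ has nonnegative Taylor coefficients and that $|\chi(z)|\le|z|^2$ for $|z|\le1/2$. On $\Omega$ we have $|w|\ge1$, and whenever $|\sigma u|\le1/2$,
$$\operatorname{sq}(u)=\frac{u^2}{w^{3/2}}\cdot\frac{1+\chi(\sigma u/w)}{1+\chi(\sigma)} .\tag{4.2}$$
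With $V_{L+1}=V$, induction gives
$$\tfrac12|1+\mu_js|^{-3/2}|V_j|^2\le|V_{j+1}|\le|1+\mu_js|^{-3/2}|V_j|^2\le1 .$$
Since $V_2\le1/2$ for real $s\ge2^{-L}$, both bounds in (ii) follow.

Put $B=2^{L+2}$. If $|u/V_j|\le B$, then (4.2) gives
$$\big|\operatorname{sq}(u)/V_{j+1}-(u/V_j)^2\big|\le4\sigma^2B^4 .$$
Let $E_j$ be the supremum on $\Omega$ of all the errors $|u_{j,l}/V_j-q_l|$ and $|A_j/V_j-s^{2^{j-1}}|$. Then $E_1=0$. As long as $E_j\le1$, every argument $u$ of $\operatorname{sq}$ satisfies $|u/V_j|\le B$, so
$$E_{j+1}\le2^L(2BE_j+8\sigma^2B^4)\le2^{6L}(E_j+\sigma^2).$$
The last bound, with $j=L$, also holds for $|f_0/V-\Phi|$. Hence all errors are at most $2^{7L^2}\sigma^2\le2^{-L^3}$. □

## 5 Complexity Analysis

Combining the three constructions gives the following simulation theorem.

**Theorem 5.1.** *Let $q$ be the output of a program of size $L$, with $L$ larger than an absolute constant. Suppose that $q\le1$ on $[0,1]$ and $q\le-2^{-L}$ on $[\frac12,1]$. One can construct in polynomial time an equation (1.2) for which there are a componentwise nondecreasing curve $\mathbf x(s)>\mathbf 0$ and a smooth function $\psi(s)$, $0\le s\le\frac12$, with the following properties.*

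(i) *$x_1(s)-s$ is a constant in $(0,2^{-L}]$.*

(ii) *$|\psi-q|\le2^{-L}$ on $[0,\frac12]$, and $|\psi'-q'|\le2^{-L}$ on $[2^{-L},\frac12]$.*

(iii) *The positive solutions are exactly the points $\mathbf x(s)$ with $\psi(s)=0$. Such a solution is stable if $\psi'(s)<0$.*

(iv) *For $2^{-L}\le s\le\frac12$, the residual at $\mathbf x(s)$ is at most $2^{\mathrm{poly}(L)-2^{L-1}}$.*

*Proof.* Let $\delta=2^{-L}$. Take $Q,\rho$ from Lemma 4.1 with $k=2L$, and $f_0,V$ from Lemma 4.3. Put
$$\tau=\rho/4,\qquad \beta=\frac{\tau}{1+\|f_0\|},\qquad f(t)=\beta f_0(t/\tau).$$
Rescale the second circuit and append it to the first. The result has $p=O(L^3)$ gates, so $\delta\le1/(100p)$. Also $\|f\|\le1$ and $f(0)<0$. Apply Lemma 3.3 with $\eta_0=2^{-L}\tau$.

Next replace $(\mathcal A,\mathbf b)$ by $(\tau\mathcal A,\mathbf b/\tau)$. This divides the solutions, the curve and the residuals by $\tau$. With the parameter $s=t/\tau$, property (i) holds.

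For $s\in\Omega$ we have $|t|\le\rho/2$. There $y$ is holomorphic and $|1+4y+4t|\ge3/8$. By (3.5) and Lemma 4.1, $|y-t|\le8\cdot2^{-2^{2L}}$. On the other hand, $|\beta V|\ge2^{-2^L\mathrm{poly}(L)}$. Therefore
$$\frac{g(\tau s)}{\beta V(s)}=-q(2-q)+s^{2^L}+E(s),\qquad |E|\le2^{1-L^3}\text{ on }\Omega.\tag{5.1}$$
On $[\frac12,1]$ the right-hand side is at least $2^{1-L}-|E|>0$. For $s>1$ we have $g(\tau s)\ge\beta f_0(s)>0$. So every positive zero of $g$ has $s<1/2$.

On $[0,\frac12]$ define
$$\psi=-\frac{g(\tau s)}{\beta V(2-q)}=q-\frac{s^{2^L}+E}{2-q}.$$
Here $2-q\ge1$ and $s^{2^L}\le2^{-2^L}$. For $s\ge2^{-L}$, the open disc of radius $\varrho$ about $s$ lies in $\Omega$. Cauchy's estimate then gives $|E'|\le2^{1-L^3}/\varrho$ and $|q'|\le2^{L+1}/\varrho$. These bounds imply (ii).

The functions $\psi(s)$ and $g(\tau s)$ have the same zeros, and their derivatives there have opposite signs. So (iii) follows from Lemma 3.3(i). Finally, (iv) follows from (5.1), Lemma 4.3(ii) and Lemma 3.3(iii). □

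We can now prove the main result.

**Theorem 5.2.** *Fix $0<\varepsilon<1/4$. It is NP-hard to distinguish between the following two cases for an equation (1.2).*

(a) *There is exactly one positive solution. It is stable, and its first coordinate is at least $1/4$.*

(b) *There are at least three positive solutions, and the first coordinate of $\mathbf x_{\min}$ is at most $\varepsilon$.*

*Deciding whether the positive solution is unique is coNP-hard. Approximating the first coordinate of $\mathbf x_{\min}$ is NP-hard, both within any constant factor and within additive error $1/10$.*

*Proof.* We reduce from the simple Max-Cut problem, which is NP-complete [11]. Given a graph with vertices $1,\dots,v$ and $M$ edges, and an integer $1\le K\le M$, it asks whether some cut has at least $K$ edges.

Fix an integer $a\ge1$ with $16^{-a}\le\varepsilon$. Let $B$ be the least power of two with $B\ge16M$. For $s\in[0,1]$ write $1-s=\cos\theta$ with $0\le\theta\le\pi/2$, and put
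$$\phi_j=\cos(B^{a+j}\theta),\qquad \Psi=\frac1{K-1/2}\sum_{\text{edges }ij}\frac{1-\phi_i\phi_j}2 .$$
The $\phi_j$ are Chebyshev polynomials in $1-s$. Hence $|\phi_j'|\le B^{2(a+v)}$ and $|\Psi'|\le2MB^{2(a+v)}$. Let $N\ge4M$ be the least power of two with
$$2MB^{2(a+v)}\,N\Big(1-\frac1{2M}\Big)^{N-1}\le\frac18 .\tag{5.2}$$
The value of $N$ is polynomial in the size of the graph. Define
$$q=1-3s-\Psi^N .$$

This is the output of a program of polynomial size $L$. Indeed, repeating the step $\phi\mapsto2\phi^2-1$ gives all the $\phi_j$, and one more step gives $1-\Psi$. Repeating $u\mapsto2u-u^2$ gives $1-\Psi^N$, and a last step adds $3q_1-3q_0$. All values are bounded by $(2M)^N+3$ on $[0,1]$. Moreover $q\le1$ on $[0,1]$, and $q\le-1/2$ on $[\frac12,1]$. We take $L$ so that also $2^{-L}\le\varepsilon/2$, and apply Theorem 5.1.

*Suppose that every cut has at most $K-1$ edges.* The sum in $\Psi$ is multi-affine in $(\phi_1,\dots,\phi_v)\in[-1,1]^v$, so it is at most its maximum over the vertices of the cube. Thus $0\le\Psi\le1-1/(2M)$. By (5.2), $\Psi^N\le1/8$ and $|(\Psi^N)'|\le1/8$. It follows that $\psi>0$ on $[0,\frac14]$, $\psi'<0$ on $[\frac14,\frac12]$, and $\psi(\frac12)<0$. Case (a) holds.

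*Suppose that $(e_1,\dots,e_v)\in\{0,1\}^v$ defines a cut with at least $K$ edges.* Put
$$\theta_1=\pi\sum_{j=1}^ve_jB^{-a-j},\qquad\theta_2=2\pi B^{-a-1},\qquad s_i=1-\cos\theta_i .$$
Then $0<s_1<s_2\le\theta_2\le\varepsilon/2$.

Modulo $2\pi$, the number $B^{a+j}\theta_1$ is within $\pi/(B-1)\le4/B$ of $\pi e_j$. So at $s_1$ the sum in $\Psi$ is at least $K-4M/B\ge K-1/4$. Hence $\Psi(s_1)\ge1+1/(4M)$, which gives $\Psi(s_1)^N\ge2$. At $s_2$, all $\phi_j$ equal $1$, so $\Psi(s_2)=0$. Therefore
$$q(0)=1,\qquad q(s_1)\le-1,\qquad q(s_2)\ge\tfrac12,\qquad q(\tfrac12)\le-\tfrac12 .$$
The function $\psi$ has at least three zeros, one of them below $s_1$. Case (b) holds.

The claim on uniqueness follows because the solution is unique exactly for the negative instances of Max-Cut. The claims on approximation follow by taking $\varepsilon$ small. □

**Corollary 5.3.** *Fix $m\ge3$. For equations (1.1) of order $m$, deciding uniqueness of the positive solution is coNP-hard. Approximating the first coordinate of the least positive solution within any constant factor is NP-hard. Both statements hold even if $\mathcal A_2,\dots,\mathcal A_{m-1}$ are diagonal.*

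*Proof.* Start from (1.2), and put $F(\mathbf x)=\mathcal A\mathbf x^2+\mathbf x-\mathbf b$. Choose a rational $0<c\le1/8$ with $\mathcal A_{iii}c^2+c<b_i$ for all $i$. Then $F(c\mathbf 1)<\mathbf 0$, and every positive solution exceeds $c\mathbf 1$.

Consider the rows $(x_i+c)^{m-3}F_i(\mathbf x+c\mathbf 1)$. Their constant terms are negative. In row $i$, only powers of $x_i$ can have positive coefficients. Their part of degree $m-1$ is positive at $\mathbf 1$.

Add the equation $\zeta^{m-1}=1$. Multiply each term that has a negative coefficient and degree $d$, $0<d<m-1$, by $\zeta^{m-1-d}$. The lower-order tensors are now diagonal and nonnegative. The leading tensor is a $\mathcal Z$-tensor that is positive at $(\mathbf 1,v_*)$ for small $v_*>0$, so it is a nonsingular $\mathcal M$-tensor.

The positive solutions of the new equation are the vectors $(\mathbf x-c\mathbf 1,1)$, where $\mathbf x$ is a positive solution of (1.2). Now apply Theorem 5.2. □

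The simulation also gives lower bounds that need no complexity assumption.

**Theorem 5.4.** *For every $k\ge1$ there are equations (1.2), of encoding length polynomial in $k$, of each of the following kinds.*

(i) *The positive solutions are totally ordered, and at least $2^k$ of them are stable.*

(ii) *The positive solution is unique and stable, and its first coordinate is at least $1/4$. Nevertheless, for every splitting method and every $l\le2^{2^k}$, the first coordinate of $T^l(\mathbf 0)$ is at most $2^{-k}$.*

*Proof.* (i) Let $d=2^{k+4}$ and $q=\cos(d\theta)-3s$, where $1-s=\cos\theta$. Apply Theorem 5.1 with $L\ge2k+10$. The solutions lie on a nondecreasing curve, so they are totally ordered.

For $0\le j<2^k$, consider the interval $2j\pi\le d\theta\le(2j+1)\pi$. There $s<1/12$, and $\psi$ changes sign. At a zero of $\psi$ in this interval we have $|\cos d\theta|\le1/2$. This implies $s\ge1/(4d^2)\ge2^{-L}$ and $q'(s)\le-3$. So the corresponding solution is stable.

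(ii) Apply Theorem 5.1 to $q=1-3s$, with $L\ge k+2$ sufficiently large. Then $\psi$ has exactly one zero. It exceeds $1/4$, and $\psi'<0$ there.

Let $2^{-L}\le s\le1/4$, and let $\mathbf r=\mathcal A\mathbf x(s)^2+\mathbf x(s)-\mathbf b$. The point $\mathbf x(s)$ is fixed by the iteration map with right-hand side $\mathbf b+\mathbf r$. By Theorem 5.1(iv), $|\mathbf r|\le\mathbf b/2$.

Move the right-hand side along the segment from $\mathbf b+\mathbf r$ to $\mathbf b$, keeping the old iterate $\mathbf x(s)$. The new coordinates stay below $2^{\mathrm{poly}(L)}$, by the proof of Lemma 2.2. The root of (2.1) varies according to
$$dz=\frac{z\,dU+dW}{\sqrt{(\omega^{-1}-U)^2+4\omega^{-1}\mathcal A_{iii}W}},$$
and the denominator is at least $\sqrt{2\mathcal A_{iii}b_i}$. The derivatives of $U$ and $W$ with respect to the new coordinates are at most $2^{\mathrm{poly}(L)}$, independently of $\omega$. Applying this to the $n$ coordinates in turn gives
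$$\|T(\mathbf x(s))-\mathbf x(s)\|_\infty\le2^{\mathrm{poly}(L)}\|\mathbf r\|_\infty .$$

By Lemma 3.3, $T$ leaves the last coordinate of $\mathbf x(s)$ unchanged, and the other coordinates of the curve have derivative at least $2^{-\mathrm{poly}(L)}$. Hence
$$T(\mathbf x(s))\le\mathbf x(s+\Delta),\qquad\Delta=2^{\mathrm{poly}(L)-2^{L-1}}.$$
For $l\le2^{2^{L-2}}$ we have $l\Delta\le2^{-L}$. Since $\mathbf 0\le\mathbf x(2^{-L})$ and $T$ preserves order, induction gives $T^l(\mathbf 0)\le\mathbf x(2^{-L}+l\Delta)$. The first coordinate is therefore at most $3\cdot2^{-L}\le2^{-k}$. □

**Note 5.5.**

- In (1.2), both coefficient tensors are positive at the same vector $\mathbf 1$. Dividing row $i$ by $b_i$ preserves this property and makes the right-hand side $\mathbf 1$. So the equations in Theorem 5.4(i) also contradict the uniqueness asserted in Theorem 1 of the preprint [4].
- The equations constructed here are extremely ill-conditioned, as Theorem 5.1(iv) shows. Theorem 5.2 makes no claim about finding a vector with a small residual, or about finding an arbitrary positive solution. In Theorem 5.4(ii), residuals that are doubly exponentially small occur far from the unique solution.

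## 6 Conclusions

A homogeneous equation $\mathcal A\mathbf x^2=\mathbf b$ with a nonsingular $\mathcal M$-tensor and $\mathbf b>\mathbf 0$ always has exactly one positive solution. After the term $\mathbf x$ is added, uniqueness becomes coNP-hard and the least positive solution becomes NP-hard to approximate. Unless $\mathrm P=\mathrm{NP}$, no necessary and sufficient condition for uniqueness in (1.1) can be checked in polynomial time. Under the same assumption, no acceleration of the splitting methods approximates their limit from zero in polynomial time on all equations (1.2).

Our tensors are not symmetric, and their entries have polynomially many bits. We have not determined whether the hardness persists for symmetric tensors or for data written in unary. The complexity of approximating an arbitrary positive solution is also not settled here.
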